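\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Minimax Rates for Supervised Principal Components with Functional Responses and High Dimensional Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Sun and Kong bounded the estimation error of $K$ sparse supervised principal component directions in a linear model with a functional response. Their bound assumes a bandable covariate covariance and a cross-covariance of rank $K$ with incoherent eigenvectors. We determine the minimax rates for these directions and for their span, up to constant factors, with none of these assumptions and without a linear model. A polynomial-time estimator attains both rates. For bandable covariances the rate is $\{s\log(ep/s)/(n\delta)\}^{1/2}$, where $s$ is the sparsity and $\delta$ the eigengap, even when the trailing components are dense. For general covariances two further terms appear, one from the scale of the directions and one from the trailing components. We identify both for every bound on the $\ell_1$ norm of the covariance. With no such bound, the directions cannot be estimated consistently once $p\gtrsim n^2$, even if the sparsity is fixed.
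\end{abstract}

\section{Introduction}\label{s1}

Imaging and genetic studies often record a curve $Y$ for each of $n$ subjects, together with a covariate vector $X\in\R^p$ of much larger dimension. Supervised principal components \citep{Bair} summarize $X$ by a few linear combinations chosen with the help of the response. For functional responses, \citet{ZSK} work with
\[
\Sigma=\E(XX^\top),\qquad \Sigma_{xy}=\int \E\{XY(t)\}\,\E\{XY(t)\}^\top\,dt,\qquad V^*=\Sigma^{-1}U,
\]
where $U$ holds the $K$ leading eigenvectors of $\Sigma_{xy}$ and $V^*$ is $s$-sparse. Their main result, Theorem 2, concerns a Lasso estimator built on a banded estimate of $\Sigma$ \citep{BL}. At the smallest permitted penalty it bounds the sum of the Euclidean errors of the columns by a multiple of
\begin{equation}\label{old}
\sqrt s\,\max\big\{\|V^*\|_1\sqrt{\log p/n},\ K/\sqrt p\big\}.
\end{equation}
It assumes a linear model, a bandable $\Sigma$, rank $K$ for $\Sigma_{xy}$, incoherence of $U$, eigengaps of order $p\sqrt{\log p/n}$, and a restricted eigenvalue condition. Consistency is asserted for $s=o\{(n/\log p)^{1/3}\}$. Other covariance classes and misspecified models are left open.

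Part of the problem is covered by sparse multivariate regression. If $\Sigma_{xy}$ has rank $K$, the whole regression coefficient is row sparse and its range is the span of $V^*$. The group Lasso \citep{Lounici}, in the functional form of \citet{Barber}, then estimates this span at rate $\{s\log p/(n\delta)\}^{1/2}$. See \citet{BSW} and \citet{MMS} for reduced rank refinements. These results do not give $V^*$ itself, which depends on $\Sigma^2$. They also do not apply when the components after the $K$th are dense.

Dense trailing components have been studied in sparse canonical correlation analysis. \citet{GMRZ} show, by exhaustive search, that neither the unknown covariance nor sufficiently weak trailing components affect the minimax rate. Polynomial-time methods for that problem and for sparse generalized eigenvectors are given by \citet{GMZ} and \citet{Tan}. We find that for $V^*$ both nuisance parameters do affect the rate. The additional terms are related to the rates for quadratic functionals of means \citep{CL,CCT} and of sparse covariance matrices \citep{FRW}.

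This paper makes three contributions. First, we construct a polynomial-time estimator whose guarantee needs no linear model, bandability, incoherence or exact low rank. Second, we prove matching lower bounds. The resulting rates are sharp, logarithms included, jointly in $n$, $p$, $s$, the eigengap, the size of the trailing spectrum and the $\ell_1$ norm of $\Sigma$. Third, in the bandable class we replace \eqref{old} by the optimal rate, which needs a sample size only linear in $s$. To our knowledge, the rates are new except for that of the span when the rank is exactly $K$.

Section \ref{s2} describes the estimator, Section \ref{s3} states the results, and Section \ref{s4} discusses their limits. All proofs are in the supplementary sections that follow.

Let $\cH$ be a separable Hilbert space of dimension at least $K+1$, such as $L^2[0,1]$. We view $A\in\cH^p$ as an operator from $\cH$ to $\R^p$ with rows $A_j\in\cH$. The symbol $\top$ denotes the adjoint, $\sym(A)=(A+A^\top)/2$, and $\|\cdot\|$ is the Euclidean, Hilbert or Hilbert--Schmidt norm. For a matrix, $\|A\|_1$ is the largest absolute column sum and $\Pi_A$ is the projection onto the column space. We write $A_J$ for $A$ with the rows outside $J$ set to zero, $\Top_m(A)$ for the indices of the $m$ rows of largest norm, and $\|A\|_{(m)}=\max_{|J|\le m}\|A_J\|$. Ties are broken by a fixed rule. For a random element $Z$, the norms $\|Z\|_{L^q}$, $\|Z\|_{\psi_1}$ and $\|Z\|_{\psi_2}$ are those of the real variable $\|Z\|$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on $K$ and the constant $L$ of Section \ref{s3}.

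\section{Motivation and Methodology}\label{s2}

\subsection{The directions as regression coefficients}

We observe $n$ independent copies of a centered pair $(X,Y)\in\R^p\times\cH$. Let $\Gamma\in\cH^p$ have rows $\E(X_jY)$, so that $\Sigma_{xy}=\Gamma\Gamma^\top$. Let $B=\Sigma^{-1}\Gamma$ be the coefficient of the best linear predictor. Denote the eigenvalues of $\Sigma_{xy}$ by $\lambda_1\ge\lambda_2\ge\cdots$ and put
\[
D=\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_K^{1/2}),\qquad \Phi=\Gamma^\top UD^{-1}.
\]
The columns of $\Phi$ are the $K$ leading eigenfunctions of $\Gamma^\top\Gamma$, and
\begin{equation}\label{identity}
\Gamma\Phi=UD,\qquad B\Phi=V^*D.
\end{equation}
Thus the regression of $\Phi^\top Y$ on $X$ is sparse, even if that of $Y$ is not. It suffices to find $\Phi$, run a sparse regression, and normalize. Neither $\Sigma$ nor $U$ has to be estimated.

\subsection{A lower approximation of the Gram operator}

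The direct estimate of $\Gamma^\top\Gamma$ is too noisy when $p$ is large or the signal is weak. For a pilot estimate $\wh B$ and a set $J$ of rows, put $F=\Sigma\wh B$ and
\begin{equation}\label{G}
G=\sym\{F_J^\top(2\Gamma-F)_J\}=\Gamma_J^\top\Gamma_J-(\Gamma-F)_J^\top(\Gamma-F)_J .
\end{equation}
This is the familiar bias correction for a quadratic functional \citep{BR}. The noise in estimating the first expression is proportional to $\|\wh B\|$. The second expression shows that $G\preceq\Gamma^\top\Gamma$. An error in $\wh B$ along the trailing components therefore cannot create a spurious leading eigenfunction, and $\wh B$ has to be accurate only along $\Phi$. We alternate between estimating $\Phi$ and improving $\wh B$ in this sense.

\subsection{Estimation of the directions}\label{algorithm}

The procedure uses $K$, $s$, $L$ and three integers $a,m,m'$. Let $n\ge120$ and $N=\lceil\log_8n\rceil$. Set aside a main sample of size $\lceil n/2\rceil$, with sample moments $\wh\Sigma$ and $\wh\Gamma$. For $T\subseteq\{1,\dots,p\}$, let $\wh B^T$ be the minimum norm least squares coefficient of $Y$ on the covariates in $T$, computed from the main sample and padded with zeros. Let $\wh R^T=\wh\Gamma-\wh\Sigma\wh B^T$.

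Start from $T=\emptyset$. In round $r=1,\dots,N$, take three unused batches of size $n_r=\lfloor 2^{r-N}n/24\rfloor$, with sample moments $\wh\Sigma^{(i)},\wh\Gamma^{(i)}$ for $i=1,2,3$, and perform the following steps.

\begin{enumerate}
\item \emph{Spectral step.} Put $\wh B=\wh B^T$, $J=T\cup\Top_m(\wh\Gamma^{(1)})\cup\Top_m(\wh\Sigma^{(1)}\wh B)$ and
\[
\wh G=\sym\big\{(\wh\Sigma^{(2)}\wh B)_J^\top(2\wh\Gamma^{(3)}-\wh\Sigma^{(3)}\wh B)_J\big\}.
\]
Let $\wh\Phi$ hold orthonormal eigenfunctions for the $K$ largest eigenvalues of $\wh G$, and put $\wh A=\wh B\wh\Phi$.
\item \emph{Pruning.} Replace $T$ by $\Top_s(\wh A)$.
\item \emph{Growing.} Repeat $a$ times: replace $T$ by $T\cup\Top_s(\wh R^T)\cup\Top_s(\wh R^T\wh\Phi)$.
\end{enumerate}

To normalize, take $\wh A$ from round $N$ and three further batches of size $n_N$. Put
\[
J'=\Top_{m'}(\wh\Sigma^{(1)}\wh A),\qquad
\wh\Omega=\sym\big\{(\wh\Sigma^{(2)}\wh A)_{J'}^\top(\wh\Sigma^{(3)}\wh A)_{J'}\big\}.
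\]
Let $(\wh\mu_k,\wh q_k)$ be the eigenpairs of $\wh\Omega$ in decreasing order. With $0/0=0$, the estimator $\wh V$ has columns
\begin{equation}\label{Vhat}
\wh V_k=\frac{\wh A\wh q_k}{\max\{(\wh\mu_k\vee0)^{1/2},\ \|\wh A\wh q_k\|/L\}},\qquad k=1,\dots,K.
\end{equation}

The batches use at most $3n/8$ observations in total. Given the inner products of the observed curves, the procedure consists of $O(a\log n)$ least squares fits and eigendecompositions. Its cost is polynomial in $n$ and $p$.

\begin{remark}
Growing and pruning a support comes from greedy sparse recovery \citep{NT,SSZ}. The two selections in Step 3 are what allow dense trailing components. Together they make each round a contraction, from any starting point.
\end{remark}

\section{Theoretical Properties}\label{s3}

Fix $K\ge1$ and $L\ge1$. For $K\le s\le p$, $M\in[2,\infty]$, $0<\delta\le1$ and $0\le\tau^2\le L\delta$, let $\cP=\cP(s,M,\delta,\tau)$ be the set of laws of centered pairs $(X,Y)$ that satisfy the following conditions.
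\begin{itemize}
\item[(C1)] (Distribution) $\|x^\top X\|_{\psi_2}\le L\|x\|$ for all $x\in\R^p$, $\|Y\|_{\psi_2}\le L$, and $\lambda_{\min}(\Sigma)\ge1/L$.
\item[(C2)] (Covariance) $\|\Sigma\|_1\le M$.
\item[(C3)] (Spectrum) $\lambda_k-\lambda_{k+1}\ge\delta$ for $k\le K$, $\lambda_1\le L\delta$, and $\sum_{k>K}\lambda_k\le\tau^2$.
\item[(C4)] (Sparsity) $V^*$ has at most $s$ nonzero rows.
\end{itemize}
The quantities $s,M,\delta,\tau$ may vary with $n$ and $p$. The choice $M=\infty$ removes (C2), and $\tau=0$ is the case of exact rank $K$. The trailing eigenvectors are unrestricted.

The columns of $V^*$ are defined up to sign, so we use the losses
\[
\ell_{\rm dir}(\wh V)=\min_{O=\operatorname{diag}(\pm1)}\|\wh V-V^*O\|,\qquad
\ell_{\rm sub}(\wh V)=\|\Pi_{\wh V}-\Pi_{V^*}\|.
\]
Since $K$ is fixed, $\ell_{\rm dir}$ is equivalent to the loss in \eqref{old} once signs are aligned.

To state the rates, put $\ve=\{s\log(ep/s)/n\}^{1/2}$. Let $\cM$ be the set of integers $m$ with $n\wedge p\le m\le p$. For $m\in\cM$ define
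\[
b_m=1\wedge M\sqrt{s\log(ep/m)/n}\quad(m<p),\qquad b_p=0,
\]
and for $t\ge0$ define
\begin{equation}\label{rho}
\rho_m(t)=\frac{\sqrt m}{n}+\min\big(b_m,\,t\sqrt{b_m}\big),\qquad \rho(t)=\min_{m\in\cM}\rho_m(t).
\end{equation}
The first term of $\rho_m$ is the noise from keeping $m$ rows, and the second is the bias from discarding the others. The two rates are
\[
r_{\rm sub}=1\wedge\Big\{\frac{\ve}{\sqrt\delta}+\frac{\tau\rho(\tau)}{\delta}\Big\},\qquad
r_{\rm dir}=1\wedge\Big\{\frac{\ve}{\sqrt\delta}+\frac{\tau\rho(\tau)}{\delta}+\rho(1)\Big\}.
\]

\begin{theorem}[Upper bounds]\label{upper}
Let $n\ge120$ and $c_*\ge0$. Choose $m,m'\in\cM$ with $\rho_m(\tau)\le\rho(\tau)+c_*\ve$ and $\rho_{m'}(1)\le\rho(1)+c_*\ve$. There is an integer $a=a(K,L)$ for which the estimator \eqref{Vhat} satisfies
\[
\sup_{\cP}\E\,\ell_{\rm sub}^2(\wh V)\le Cr_{\rm sub}^2,\qquad
\sup_{\cP}\E\,\ell_{\rm dir}^2(\wh V)\le Cr_{\rm dir}^2,
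\]
where $C$ depends only on $K$, $L$ and $c_*$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{lower}
Let $s\ge K+1$, $p\ge8s$ and $L\ge L_0$, where $L_0$ depends only on $K$. Every estimator $\widetilde V\in\R^{p\times K}$ satisfies
\[
\sup_{\cP}\E\,\ell_{\rm sub}^2(\widetilde V)\ge c\,r_{\rm sub}^2,\qquad
\sup_{\cP}\E\,\ell_{\rm dir}^2(\widetilde V)\ge c\,r_{\rm dir}^2 .
\]
The bounds remain true if $\cP$ is restricted to Gaussian linear models in which $\Sigma_{xy}$ has rank at most $K+1$ and $V^*$ has at most $s$ nonzero entries.
\end{theorem}

The corollaries below assume the conditions on $n,s,p,L$ of both theorems. The last three conditions are needed only for the lower bounds. Recall that the bandable class $\mathcal U(\epsilon_0,\alpha,C_0)$ consists of the covariance matrices with eigenvalues in $[\epsilon_0,1/\epsilon_0]$ such that $\max_j\sum_{i:|i-j|>b}|\Sigma_{ij}|\le C_0b^{-\alpha}$ for all $b>0$.

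\begin{corollary}[Bandable covariance]\label{band}
Replace (C2) by $\Sigma\in\mathcal U(\epsilon_0,\alpha,C_0)$. For every $\alpha>0$ and every $\tau^2\le L\delta$, the minimax mean squared error under either loss is of order
\[
1\wedge\frac{s\log(ep/s)}{n\delta},
\]
with constants depending only on $K,L,\epsilon_0,C_0$. It is attained with $m=m'=n\wedge p$, a choice that does not involve $\alpha$, $\delta$ or $\tau$. The same holds under (C2) for any fixed $M$.
\end{corollary}

\begin{corollary}[Beyond bandability]\label{general}
(i) If $M=\infty$, then
\[
r_{\rm sub}^2\asymp1\wedge\Big\{\frac{s\log(ep/s)}{n\delta}+\frac{\tau^2}{\delta^2}\Big(\tau^2\wedge\frac p{n^2}\Big)\Big\},\qquad
r_{\rm dir}^2\asymp1\wedge\Big(r_{\rm sub}^2+\frac p{n^2}\Big).
\]
(ii) If $p\ge n^3$ and $b=1\wedge M\sqrt{s\log p/n}$, then
\[
r_{\rm sub}\asymp1\wedge\Big\{\frac\ve{\sqrt\delta}+\frac\tau\delta\min(b,\tau\sqrt b)\Big\},\qquad
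r_{\rm dir}\asymp1\wedge(r_{\rm sub}+b).
\]
\end{corollary}

For example, take $M=\infty$, a fixed $s$, $\delta\asymp1$ and $p\ge n^2$. If $\tau=0$, the span is estimable at rate $\sqrt{\log p/n}$, but the directions are not consistently estimable. If $\tau\asymp1$, the span is not consistently estimable either. Some restriction on $\Sigma$ is therefore necessary in very high dimensions, and an ordering of the covariates is not.

\begin{remark}[Comparison with \eqref{old}]
The incoherence assumption of \citet{ZSK} says that $\max_j\|U_j\|^2\le\mu K/p$ for a constant $\mu$. If $u_1$ is the first column of $U$, then
\[
\epsilon_0\le u_1^\top\Sigma^{-1}u_1=u_1^\top V_1^*\le\sqrt{\mu K/p}\,\sqrt s/\epsilon_0 .
\]
Hence $Ks/p\ge\epsilon_0^4/\mu$, and \eqref{old} stays bounded away from zero. Now suppose that their assumptions hold, with $X$ jointly sub-Gaussian and with noise of bounded total variance. Dividing $Y$ by $1\vee\sqrt{\lambda_1}$ leaves $V^*$ unchanged. It places the law in our class with $\tau=0$ and $\delta\asymp1\wedge p\sqrt{\log p/n}$. Corollary \ref{band} then gives a mean squared error of order at most $s\log(ep/s)/n+n^{-1/2}$, which tends to zero. Joint sub-Gaussianity is stronger than their coordinatewise assumption, but we need no restricted eigenvalue condition and no smoothness of the curves.
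\end{remark}

\section{Discussion}\label{s4}

The error in estimating $V^*$ has three sources: sparse regression, the scale $\|\Sigma v\|$ of a sparse vector $v$, and the interaction of $\Sigma v$ with the trailing components. Theorems \ref{upper} and \ref{lower} give the order of each. When $\|\Sigma\|_1$ is bounded, the first dominates.

Several limitations remain. Our bounds concern a new estimator and make no claim about the Lasso estimator of \citet{ZSK}. As in their theorem, $K$ is fixed and the curves are fully observed. The procedure uses $s$, and for unbounded $M$ the choice of $m$ and $m'$ uses $M$ and $\tau$. We have not optimized the constants or studied numerical performance. Finally, when $\tau>0$ the span of $V^*$ may differ from the leading generalized eigenspace of $(\Sigma_{xy},\Sigma)$, and our results concern the former.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
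\renewcommand{\thesubsection}{S\arabic{subsection}}

Write $d=\sqrt\delta$ and $P=I-\Phi\Phi^\top$, and let $S$ be the row support of $V^*$. In Sections S1 and S2 we assume $\ve\le d$. Otherwise Theorem \ref{upper} is trivial, because both losses of $\wh V$ are bounded. It follows that $s\log(ep/s)\le n$ and that $m\ge s$ for every $m\in\cM$. Conditions (C1)--(C4) give
\begin{equation}\label{basic}
\begin{gathered}
L^{-1}I\preceq\Sigma\preceq L^2I,\qquad dI\preceq D\preceq\sqrt L\,dI,\qquad \|\Gamma\|+\|B\|\lesssim d,\\
\|\Gamma P\|\le\tau\lesssim d,\qquad \sum_j\|U_j\|\le KLM\sqrt s .
\end{gathered}
\end{equation}
The last bound holds because each column $\Sigma V_k^*$ of $U$ has $\ell_1$ norm at most $M\sqrt s\|V_k^*\|\le LM\sqrt s$.

\subsection{Moment bounds}

We use Bernstein's inequality in a separable Hilbert space \citep[Theorem 3.3]{Pinelis}, in the following integrated form. If $\overline W$ is the mean of $n'$ independent copies of $W$, then
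\begin{equation}\label{bern}
\|\overline W-\E W\|_{L^q}\le C\|W\|_{\psi_1}\big(\sqrt{q/n'}+q/n'\big),\qquad q\ge2,
\end{equation}
with an absolute constant $C$. Also, for any fixed $A$ with $p$ rows,
\begin{equation}\label{psi}
\|A^\top X\|_{\psi_2}\lesssim\|A\|.
\end{equation}
To see this, expand $\|A^\top X\|^2$ by the singular value decomposition and apply the triangle inequality for the $\psi_1$ norm.

\begin{lemma}\label{moments}
Let $Z,Z'$ be functions of $(X,Y)$ with values in a separable Hilbert space, with $\|Z\|_{\psi_2}\le z$ and $\|Z'\|_{\psi_2}\le z'$. Let $F,F'$ have rows $\E(X_jZ),\E(X_jZ')$. Let $\wh F,\wh F'$ be their sample versions on two independent batches of size $n'\le n$.
\begin{itemize}
\item[(a)] For $1\le m\le p$ and $l=\log(ep/m)$, the $L^4$ norm of $\|\wh F-F\|_{(m)}$ is at most $Cz\sqrt m\,(\sqrt{l/n'}+l/n')$.
\item[(b)] If $m\in\cM$ and $J$ is a random set containing $\Top_m(\wh F)$, then the $L^4$ norm of $\sum_{j\notin J}\|U_j\|\|F_j\|$ is at most $Cz(n/n')b_m$.
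\item[(c)] For fixed $J$, $\|\wh F_J^\top\wh F'_J-F_J^\top F'_J\|_{L^4}\le Czz'(1/\sqrt{n'}+\sqrt{|J|}/n')$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\xi=\wh F-F$ and $\xi'=\wh F'-F'$. By \eqref{bern}, $\|\xi_j\|_{L^q}\lesssim z(\sqrt{q/n'}+q/n')$. The Cauchy--Schwarz inequality, applied to each coordinate of $Z$, gives $\|F\|^2\le\lambda_{\max}(\Sigma)\E\|Z\|^2\lesssim z^2$.

(a) Take $q=4l$. Then $m^{-1/2}\|\xi\|_{(m)}\le(m^{-1}\sum_j\|\xi_j\|^q)^{1/q}$. The $L^q$ norm of the right side is at most $(p/m)^{1/q}\max_j\|\xi_j\|_{L^q}$, and $(p/m)^{1/q}\le e^{1/4}$.

(b) The sum is empty if $m=p$. Otherwise $m\ge n$ and $l\le\log(ep/s)\le n$. The sum is at most $\|U\|\|F\|\lesssim z$. Moreover, for $j\notin J$,
\[
\|F_j\|\le\|\xi_j\|+m^{-1/2}\|\wh F\|_{(m)}\le\|\xi_j\|+m^{-1/2}(\|F\|+\|\xi\|_{(m)}).
\]
By (a), the right side has $L^4$ norm at most $Cz(n/n')\sqrt{l/n}$. Multiply by $\|U_j\|$, sum over all $j$, and use \eqref{basic}.

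(c) The difference equals $\xi^\top\wh F'_J+F_J^\top\xi'$. For fixed $A$, \eqref{bern} and \eqref{psi} give $\|A^\top\xi\|_{L^4}\lesssim z\|A\|/\sqrt{n'}$, and likewise for $\xi'$. Apply this with $A=F_J$ and, conditionally, with $A=\wh F'_J$. Finally, $\|\wh F'_J\|_{L^4}\lesssim z'(1+\sqrt{|J|/n'})$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Until $a$ is chosen below, no implicit constant depends on it. Every set $T$ in the algorithm has at most $(2a+1)s$ elements. Put $s'=p\wedge(2a+2)s$, and let the subscript $TT$ denote a principal submatrix. Define
\[
\wh\ve=\max_{|T|\le s'}\|(\wh\Sigma-\Sigma)_{TT}\|_{\rm op}+\|\wh\Gamma-\Gamma\|_{(s')},\qquad \cE=\{\wh\ve\le d/(2L)\}.
\]
Then
\begin{equation}\label{good}
\|\wh\ve\|_{L^2}\le C_a\ve,\qquad \mathbb P(\cE^c)\le C_a\ve^2/d^2 .
\end{equation}
For the second term of $\wh\ve$, use Lemma \ref{moments}(a). The first term is at most twice the maximum of $|x^\top(\wh\Sigma-\Sigma)x|$ over a union of $1/4$-nets with at most $(9ep/s')^{s'}$ points in total. Bound this maximum by the $\ell_q$ norm and apply \eqref{bern} with $q=2s'\log(9ep/s')$. The probability bound follows from Markov's inequality.

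Let $B^T$ be the population regression coefficient on the covariates in $T$, padded with zeros. Put
\[
R^T=\Sigma(B-B^T),\qquad \|A\|_\Sigma=\|\Sigma^{1/2}A\|,\qquad h(T)=\|(B-B^T)\Phi\|_\Sigma .
\]
For each $\phi\in\cH$, the vector $B^T\phi$ is the $\Sigma$-orthogonal projection of $B\phi$ onto the vectors supported on $T$. Consequently $R^T$ vanishes on $T$, the function $h$ is nonincreasing in $T$, and
\begin{equation}\label{proj}
h(T)+\|B^T\|\lesssim d,\qquad \|B^TP\|+\|(B-B^T)P\|\lesssim\tau .
\end{equation}
On $\cE$, simultaneously for all $|T|\le(2a+1)s$,
\begin{equation}\label{ols}
\|\wh B^T-B^T\|\lesssim\wh\ve,\qquad \|\wh R^T-R^T\|_{(s)}\lesssim\wh\ve .
\end{equation}
Indeed, $\wh\Sigma_{TT}\succeq I/(2L)$ on $\cE$, and $\wh\Sigma(\wh B^T-B^T)$ agrees with $(\wh\Gamma-\Gamma)-(\wh\Sigma-\Sigma)B^T$ on the rows in $T$. This gives the first bound. The second follows from
\[
\wh R^T-R^T=(\wh\Gamma-\Gamma)-(\wh\Sigma-\Sigma)\wh B^T-\Sigma(\wh B^T-B^T).
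\]

The next two lemmas are deterministic statements about one round on $\cE$. Put
\[
\eta=\|P\wh\Phi\|=\|(I-\wh\Phi\wh\Phi^\top)\Phi\|\le\sqrt K .
\]

\begin{lemma}[Growing]\label{grow}
If Step 3 starts at $T_0$ and ends at $T_a$, then on $\cE$
\[
h(T_a)\lesssim a^{-1/2}\{h(T_0)+\tau\eta\}+\wh\ve .
\]
\end{lemma}

\begin{proof}
Consider the nonincreasing set function
\[
\Psi(T)=\|(B-B^T)\wh\Phi\|_\Sigma^2+\eta^2\|B-B^T\|_\Sigma^2 .
\]
Insert $I=\Phi\Phi^\top+P$ and use \eqref{proj} to get $\Psi(T_0)\lesssim h(T_0)^2+\tau^2\eta^2$. One of the $a$ updates, say from $T$ to $T'$, decreases $\Psi$ by at most $\Psi(T_0)/a$. By Pythagoras, this decrease equals
\[
\|(B^{T'}-B^T)\wh\Phi\|_\Sigma^2+\eta^2\|B^{T'}-B^T\|_\Sigma^2 .
\]
Since $R^{T'}$ vanishes on $T'$, the operators $R^T$ and $\Sigma(B^{T'}-B^T)$ agree on $T'$. Hence
\[
\|(R^T\wh\Phi)_{T'}\|+\eta\|R^T_{T'}\|\lesssim\sqrt{\Psi(T_0)/a}.
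\]
The set $T'$ contains $\Top_s(\wh R^T)$ and $\Top_s(\wh R^T\wh\Phi)$, and $|S|\le s$. By \eqref{ols}, we may replace $T'$ by $S$ in the last display at the cost of adding $C\wh\ve$. Therefore
\[
\|(R^T\Phi)_S\|\le\|(R^T\wh\Phi)_S\|+\eta\|R^T_S\|\lesssim\sqrt{\Psi(T_0)/a}+\wh\ve .
\]
Finally, $H=(B-B^T)\Phi$ is supported on $S\cup T$ by \eqref{identity}, and $\Sigma H=R^T\Phi$ vanishes on $T$. Thus
\[
h(T)^2=\langle H_S,(R^T\Phi)_S\rangle\lesssim h(T)\|(R^T\Phi)_S\|.
\]
Since $h(T_a)\le h(T)$, the lemma follows.
\end{proof}

For the spectral step with input $T$, let $F=\Sigma\wh B$ and let $G$ be as in \eqref{G}. Define
\begin{gather*}
\beta=\sum_{j\notin J}\|U_j\|\|\Gamma_j\|,\qquad \beta'=\sum_{j\notin J}\|U_j\|\|F_j\|,\qquad
\zeta=\frac{\|\wh G-G\|}d+\min\big(\beta,\ \tau\sqrt{\beta'/d}\big),\\
w=h(T)+\wh\ve,\qquad \Delta=w+(\tau\zeta+\zeta^2)/d .
\end{gather*}

\begin{lemma}[Spectral step and pruning]\label{spectral}
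On $\cE$ there is an orthogonal $K\times K$ matrix $Q$ such that
\[
\tau\eta+\|\wh A-V^*DQ\|+h\{\Top_s(\wh A)\}\lesssim\Delta .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eta}
\eta\lesssim(w+\zeta)/d .
\end{equation}
As $\eta\le\sqrt K$, we may assume $w+\zeta\le c_0d$ for a small constant $c_0$. Put $E=\Gamma-F$. By \eqref{proj} and \eqref{ols}, $\|E\Phi\|\lesssim w$ and $\|E\|\lesssim d$.

Let $\gamma=\|U_{J^c}\|$. We have $d\gamma^2\le\langle U_{J^c},UD\rangle$ and $UD=\Gamma\Phi=F\Phi+E\Phi$. It follows that $d\gamma^2\le\beta$ and $d\gamma^2\le\beta'+C\gamma w$. The second inequality gives $\gamma\le\sqrt{\beta'/d}+Cw/d$, so
\begin{equation}\label{bias}
\min(\beta,\tau\gamma)\lesssim w+\zeta .
\end{equation}
Because $P\Gamma^\top\Gamma\Phi=0$, we have $P\Gamma_J^\top\Gamma_J\Phi=-(\Gamma P)_{J^c}^\top U_{J^c}D$. Its norm is at most $Cd\min(\beta,\tau\gamma)$. Together with \eqref{G}, this yields
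\begin{equation}\label{blocks}
\begin{gathered}
\|P\wh G\Phi\|\lesssim d(w+\zeta),\qquad P\wh GP\preceq(\lambda_{K+1}+d\zeta)P,\\
\Phi^\top\wh G\Phi\succeq(g-Cw^2-d\zeta)I,
\end{gathered}
\end{equation}
where $g$ is the smallest eigenvalue of $DU_J^\top U_JD$.

We claim that $g-\lambda_{K+1}\gtrsim\delta$. For a unit vector $x\in\R^K$, the inclusion $T\subseteq J$ gives
\[
\|U_JDx\|\ge\|\Gamma_T\Phi x\|\gtrsim\|B^T\Phi x\|_\Sigma\ge\|B\Phi x\|_\Sigma-h(T)\gtrsim d
\]
when $c_0$ is small. So $g\ge c_1\delta$ for a constant $c_1$ that does not depend on $c_0$. This proves the claim if $\tau^2\le c_1\delta/2$. If instead $\tau^2>c_1\delta/2$, then \eqref{bias} and $\beta\ge d\gamma^2$ give $\min(\gamma^2,\gamma)\lesssim c_0$. For small $c_0$ we obtain $L\gamma^2\le1/2$, and hence $g\ge\lambda_K-\lambda_1\gamma^2\ge\lambda_{K+1}+\delta/2$. The claim is proved.

By \eqref{blocks} and the Courant--Fischer theorem, each of the $K$ largest eigenvalues $\mu$ of $\wh G$ exceeds $\lambda_{K+1}+d\zeta$ by at least $c\delta$, again for small $c_0$. A corresponding unit eigenfunction $\phi$ satisfies
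\[
(\mu I-P\wh GP)P\phi=P\wh G\Phi\Phi^\top\phi .
\]
Taking the inner product with $P\phi$ gives $c\delta\|P\phi\|\le\|P\wh G\Phi\|$. This proves \eqref{eta}.

On $\cE$ we have $w\lesssim d$, so \eqref{eta} implies $\tau\eta+d\eta^2\lesssim\Delta$. The singular values $\sigma_k$ of $\Phi^\top\wh\Phi$ satisfy $\sum_k(1-\sigma_k)\le\sum_k(1-\sigma_k^2)=\eta^2$. Hence $\|\Phi^\top\wh\Phi-Q\|\le\eta^2$ for some orthogonal $Q$. Now
\[
\wh A=(\wh B\Phi)(\Phi^\top\wh\Phi)+(\wh BP)(P\wh\Phi),\qquad \|\wh B\Phi-V^*D\|\lesssim w,\qquad \|\wh BP\|\lesssim\tau+\wh\ve .
\]
With $A_0=V^*DQ$, we conclude that $\|\wh A-A_0\|\lesssim w+d\eta^2+\tau\eta\lesssim\Delta$.

For $T_0=\Top_s(\wh A)$ we have $\|\wh A_{T_0^c}\|\le\|\wh A_{S^c}\|\le\|\wh A-A_0\|$. By the projection property of $B^{T_0}$,
\[
h(T_0)\le\|(B\Phi)_{T_0^c}\|_\Sigma\lesssim\|(A_0)_{T_0^c}\|\le2\|\wh A-A_0\|.\qedhere
\]
\end{proof}

\paragraph{Iteration.}
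Let $h_r,\zeta_r,\Delta_r$ be the values of $h(T),\zeta,\Delta$ in the spectral step of round $r$. Lemmas \ref{grow} and \ref{spectral} give $h_{r+1}\le C(a^{-1/2}\Delta_r+\wh\ve)$ on $\cE$. Fix $a=a(K,L)$ so that $Ca^{-1/2}\le1/8$. From now on, constants may depend on $a$ and $c_*$. Since $h_1\lesssim d$, on $\cE$ we have
\begin{equation}\label{iterate}
\Delta_N\lesssim8^{-N}d+\wh\ve+\sum_{r=1}^N8^{r-N}\,\frac{\tau\zeta_r+\zeta_r^2}d .
\end{equation}

Condition on the main sample and on all batches before round $r$. Then $\wh B$ is fixed, and $\|\wh B\|\lesssim d$ on $\cE$. By \eqref{psi}, $\|\wh B^\top X\|_{\psi_2}\lesssim d$ and $\|2Y-\wh B^\top X\|_{\psi_2}\lesssim1$. Also $|J|\le2m+(2a+1)s\lesssim m$ and $n/n_r\lesssim2^{N-r}$. Apply Lemma \ref{moments}(b) to $\beta$ with $Z=Y$, and to $\beta'$ with $Z=\wh B^\top X$. After conditioning also on the first batch, apply Lemma \ref{moments}(c) to $\wh G-G$. This gives
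\[
\|1_{\cE}\zeta_r\|_{L^4}\lesssim2^{N-r}\{n^{-1/2}+\rho_m(\tau)\}\lesssim2^{N-r}\{\ve+\rho(\tau)\}.
\]
Taking $m=n\wedge p$ in \eqref{rho} shows that $\rho(\tau)\le\ve+\tau\lesssim d$. Therefore
\[
\Big\|1_{\cE}\frac{\tau\zeta_r+\zeta_r^2}d\Big\|_{L^2}\lesssim4^{N-r}\frac{(\tau+\ve)\{\ve+\rho(\tau)\}}d\lesssim4^{N-r}\Big\{\ve+\frac{\tau\rho(\tau)}d\Big\}.
\]
Insert this into \eqref{iterate}, and use \eqref{good} and $8^{-N}\le1/n\le\ve$. We obtain
\begin{equation}\label{final}
\|1_{\cE}\Delta_N\|_{L^2}\lesssim\ve+\tau\rho(\tau)/d .
\end{equation}

\paragraph{The span.}
If $A_0\in\R^{p\times K}$ has smallest singular value $\sigma>0$, then every $A\in\R^{p\times K}$ satisfies
\begin{equation}\label{wedin}
\|\Pi_A-\Pi_{A_0}\|\le\sqrt2\,\|(I-\Pi_A)\Pi_{A_0}\|\le\sqrt2\,\|A-A_0\|/\sigma .
\end{equation}
The matrices $\wh V$ and $\wh A$ have the same column space, and the smallest singular value of $V^*DQ$ is at least $d/L^2$. So $\ell_{\rm sub}(\wh V)\lesssim\Delta_N/d$ on $\cE$. The loss is bounded on $\cE^c$. The first assertion of the theorem follows from \eqref{good} and \eqref{final}.

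\paragraph{The directions.}
Now let $F=\Sigma\wh A$ and $F_0=UDQ$. On $\cE$ we have $\|F\|+\|F_0\|\lesssim d$ and $\|F-F_0\|\lesssim\Delta_N$. With $\beta''=\sum_{j\notin J'}\|U_j\|\|F_j\|$,
\[
\|F_{J'^c}\|^2=\langle F_{J'^c},F_0\rangle+\langle F_{J'^c},F-F_0\rangle\lesssim d\beta''+d\Delta_N .
\]
Since $F_0^\top F_0=Q^\top D^2Q$, it follows that
\[
\|\wh\Omega-Q^\top D^2Q\|\lesssim\delta\chi,\qquad
\chi=\frac{\Delta_N+\beta''}d+\frac{\|\wh\Omega-F_{J'}^\top F_{J'}\|}\delta .
\]
Apply Lemma \ref{moments}(b) and (c) conditionally, with $Z=Z'=\wh A^\top X$ and $z=z'\lesssim d$. Together with \eqref{final}, and since $\rho_{m'}(1)=\sqrt{m'}/n+b_{m'}$, this gives
\[
\|1_{\cE}\chi\|_{L^2}\lesssim\ve/d+\tau\rho(\tau)/\delta+\rho(1).
\]

The eigenvalues of $Q^\top D^2Q$ are of order $\delta$ and are separated by at least $\delta$. Suppose that $\chi$ is below a small constant. The Weyl and Davis--Kahan inequalities then give $|\wh\mu_k/\lambda_k-1|\lesssim\chi$. They also show that $Q\wh q_k$ is within $C\chi$ of the $k$th coordinate vector, up to sign. Hence $\wh A\wh q_k/\sqrt{\wh\mu_k}$ is within $C\chi$ of $\pm V_k^*$. The vector $\wh V_k$ is its projection onto the ball of radius $L$, which contains $\pm V_k^*$. So $\ell_{\rm dir}(\wh V)\lesssim\chi$.

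The same bound holds for larger $\chi$, because $\ell_{\rm dir}(\wh V)\le2L\sqrt K$ always. Using \eqref{good} on $\cE^c$ completes the proof. \qed

\subsection{Proof of Theorem \ref{lower}}

By \eqref{wedin}, $\ell_{\rm sub}\lesssim\ell_{\rm dir}$ on $\cP$. It is enough to prove three lower bounds on the root mean squared error: $1\wedge\ve/d$ for $\ell_{\rm sub}$, and, when $\ve\le d$, $\rho(1)$ for $\ell_{\rm dir}$ and $\tau\rho(\tau)/\delta$ for $\ell_{\rm sub}$.

All laws below are jointly Gaussian, so they are linear models with independent Gaussian errors. The response lies in a fixed $(K+1)$-dimensional subspace of $\cH$, with orthonormal coordinates $Y_1,\dots,Y_{K+1}$. The variables $X_1,\dots,X_s$ and $\epsilon_1,\dots,\epsilon_{K+1}$ are independent standard normal. For $k<K$ we set
\[
Y_k=\sqrt{2(K-k+1)\delta}\,X_k+\epsilon_k ,
\]
and these pairs $(X_k,Y_k)$ are independent of all the other coordinates. They produce the first $K-1$ columns of $V^*$, which are the coordinate vectors $\mathbf e_1,\dots,\mathbf e_{K-1}$. Condition (C3) holds for $L\ge2K+1$, provided that the remaining block of $\Sigma_{xy}$ has top eigenvalue in $[2\delta,3\delta]$ and that its other eigenvalues sum to at most $\tau^2\wedge\delta$. We will always have $I/2\preceq\Sigma\preceq2I$ and $\Var(Y_k)\le2K+1$, so (C1) holds for $L\ge L_0(K)$. Put $\sigma=\sqrt{2\delta}$ and $s_0=s-K\asymp s$.

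\paragraph{Step 1: the regression term.}
We use the sparse Varshamov--Gilbert lemma \citep[Lemma 4.14]{RH}. For $1\le k\le q/8$, it provides binary vectors of length $q$ with $k$ ones and pairwise Hamming distances at least $k/2$, whose number has logarithm at least $(k/8)\log\{1+q/(2k)\}$. Take $k=s_0$ and $q=p-K$, normalize the vectors, and add their negatives. This gives a set $\mathcal W$ of $s_0$-sparse unit vectors supported on $\{K+1,\dots,p\}$, at pairwise distances at least $1/\sqrt2$, with $|\mathcal W|\ge4$ and $\log|\mathcal W|\gtrsim n\ve^2$.

Let $t=c(1\wedge\ve/d)\le1/2$. For $u\in\mathcal W$, take $\Sigma=I$ and
\[
v_u=\sqrt{1-t^2}\,\mathbf e_K+tu,\qquad Y_K=\sigma v_u^\top X+\epsilon_K,\qquad Y_{K+1}=\epsilon_{K+1}.
\]
These laws are in $\cP$ and have $V_K^*=v_u$. Their projections $\Pi_{V^*}$ are at distances at least $t/\sqrt2$. The Kullback--Leibler divergences between the samples are at most $4n\delta t^2\le(\log|\mathcal W|)/4$ for small $c$. Fano's inequality gives a root mean squared error of order at least $t$.

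\paragraph{Step 2: a comparison of two mixtures.}
Assume from now on that $\ve\le d$. The remaining bounds compare two mixtures, as is usual for quadratic and bilinear functionals \citep{CL,Robins}. Let $W=(X_1,\dots,X_s,\epsilon_1,\dots,\epsilon_{K+1})$. The response will be the same function of $W$ under both mixtures. For a linear function $g$ of $W$, define the other $p'=p-s$ covariates by
\begin{equation}\label{mix}
(X_{s+1},\dots,X_p)^\top=\theta g+\xi,
\end{equation}
where $\xi\sim N(0,I_{p'})$ is independent of $W$. Given an integer $1\le k\le p'$ and $\kappa>0$, draw $\theta$ once for the whole sample, as follows. Form $k$ disjoint blocks of $q=\lfloor p'/k\rfloor$ coordinates. Independently in each block, set one uniformly chosen coordinate equal to $\pm\sqrt{\kappa/k}$ with a uniform sign. All other coordinates are zero, so $\|\theta\|^2=\kappa$.

\begin{lemma}\label{mixture}
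Suppose that $\Var(g_\pm)\le3$ and $\Var(g_+-g_-)\le4\omega^2$. There is an absolute constant $c_2>0$ such that the mixtures defined by $g_+$ and $g_-$ are within total variation distance $1/2$ whenever
\[
n^2\kappa^2\omega^2\exp(72n\kappa/k)\le c_2p .
\]
\end{lemma}

\begin{proof}
Condition on the $n$ copies of $W$, which have the same law under both mixtures. Let $y_\pm\in\R^n$ list the $n$ values of $\sqrt{\kappa/k}\,g_\pm$. By Markov's inequality, with probability at least $13/16$,
\[
\|y_\pm\|^2\le R^2:=48n\kappa/k,\qquad \|y_+-y_-\|^2\le64\omega^2n\kappa/k .
\]
Work on this event. The blocks are conditionally independent. Relative to the standard normal law, a block with columns $x_1,\dots,x_q\in\R^n$ has density
\[
\Lambda_\pm=\frac1q\sum_{j=1}^q\cosh(y_\pm^\top x_j)\,e^{-\|y_\pm\|^2/2}\ge e^{-R^2/2}.
\]
Write $\E_0$ for expectation under the standard normal law. Direct integration gives
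\begin{align*}
q\,\E_0(\Lambda_+-\Lambda_-)^2&=\cosh\|y_+\|^2+\cosh\|y_-\|^2-2\cosh(y_+^\top y_-)\\
&=\sum_{i=2,4,\dots}\frac{\|y_+^{\otimes i}-y_-^{\otimes i}\|^2}{i!}\ \le\ 2R^2e^{R^2}\|y_+-y_-\|^2 .
\end{align*}
Here we used $\|y_+^{\otimes i}-y_-^{\otimes i}\|\le iR^{i-1}\|y_+-y_-\|$ and $i^2/i!\le2/(i-2)!$. In each block, bound the Kullback--Leibler divergence by the $\chi^2$ divergence, and then sum over blocks. Since $q\ge p/(4k)$, the total is at most
\[
2(k/q)R^2e^{3R^2/2}\|y_+-y_-\|^2\le Cn^2\kappa^2\omega^2\exp(72n\kappa/k)/p
\]
for an absolute $C$. By Pinsker's inequality, the conditional total variation distance is at most $1/4$ when $c_2$ is small. Adding $3/16$ proves the lemma.
\end{proof}

\paragraph{Step 3: choice of the prior.}
Let $t\in\{1,\tau\}$ and $\nu=\rho(t)$. If $\nu\le4/\sqrt n$, the required bound is of order at most $\ve/d$, and Step 1 gives it. So assume $\nu>4/\sqrt n$ and put $m=\lfloor n^2\nu^2/4\rfloor$. Since $\nu\le\rho_p(t)=\sqrt p/n$, we have $4n\le m\le p/4$. Thus $m\in\cM$ and $\sqrt m/n\le\nu/2$. With $b=b_m$, the inequality $\rho_m(t)\ge\nu$ yields
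\begin{equation}\label{dual}
b\ge\nu/2,\qquad t\sqrt b\ge\nu/2 .
\end{equation}
Let $l=\log(ep/m)$, so that $1\le l\le n/s$, and set $k=\lceil nb/l\rceil$. Since $b\ge\sqrt{l/n}$, we have $nb/l\ge1$. Hence $k\le2nb/l$, and also $k\le n\le p'$.

Fix a sufficiently small constant $c_3=c_3(K,L)$, and suppose that
\begin{equation}\label{choice}
\kappa\le c_3b,\qquad \kappa\omega\le c_3\nu .
\end{equation}
Then $\exp(72n\kappa/k)\le e^l=ep/m$ and $n^2\kappa^2\omega^2\le8c_3^2m$. So Lemma \ref{mixture} applies.

Let $v$ be the unit vector with equal positive entries on the $s_0$ coordinates $K,\dots,s-1$, and put $x=v^\top X$. We regard $\theta$ as a vector of $\R^p$ supported on the last $p'$ coordinates. Below, $g$ equals $\gamma x$ plus a linear combination of $\epsilon_K$ and $\epsilon_{K+1}$, with $|\gamma|\le2$ and $\Var(g)\le3$. Then
\[
\Sigma=I+\gamma(v\theta^\top+\theta v^\top)+\Var(g)\,\theta\theta^\top .
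\]
For small $c_3$ this lies between $I/2$ and $2I$. Moreover, $k\kappa\le2c_3nb^2/l\le2c_3M^2s$ and $\kappa s/k\le c_3sl/n\le c_3$. Therefore
\[
\|\Sigma\|_1\le1+2\sqrt{k\kappa/s_0}+2\sqrt{\kappa s_0/k}+3\kappa\le1+M/2\le M ,
\]
which is (C2).

In both constructions below, $V^*$ does not depend on the draw of $\theta$. By Lemma \ref{mixture} and Le Cam's two-point argument, the root mean squared error is then at least a constant times the distance between the two targets.

\paragraph{Step 4: the scale term.}
Take $t=1$, $\omega=1$ and $\kappa=c_3\nu/2$. These satisfy \eqref{choice} by \eqref{dual}. Let
\[
Y_K=\sigma x+\epsilon_K,\qquad Y_{K+1}=\epsilon_{K+1},\qquad g_+=x,\qquad g_-=0 .
\]
In both cases $\Sigma_{xy}$ has rank $K$ and $\E(XY_K)=\sigma\Sigma v$. Under $g_-$ we have $\lambda_K=\sigma^2$ and $V_K^*=v$. Under $g_+$ we have $\Sigma v=v+\theta$, so $\lambda_K=\sigma^2(1+\kappa)\le3\delta$ and $V_K^*=v/\sqrt{1+\kappa}$. All these laws are in $\cP$. Modulo signs, the targets are at distance at least $\kappa/4\gtrsim\rho(1)$.

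\paragraph{Step 5: the trailing term.}
Take $t=\tau$, which is positive by \eqref{dual}. Put
\[
\kappa=c_3b,\qquad \omega=c_3\nu/b,\qquad \tau_0=(\tau\wedge d)/2\asymp\tau .
\]
Then \eqref{choice} holds. By \eqref{dual}, $\omega\le2c_3\le1$ and $\kappa\omega^2\le4c_3^3\tau^2\le\tau_0^2$. Consider the matrices
\[
G_\pm=\begin{pmatrix}\sigma^2&0\\0&\tau_0^2\end{pmatrix}
+\kappa\begin{pmatrix}\sigma\\ \pm\omega\end{pmatrix}\begin{pmatrix}\sigma&\pm\omega\end{pmatrix}.
\]
They have a common top eigenvalue $\mu\in[2\delta,3\delta]$. Their other eigenvalue is at most $\tau_0^2+\kappa\omega^2\le\tau^2\wedge\delta$. The top eigenvector of $G_\pm$ is proportional to $(1,\pm u)^\top$, where
\[
u=\frac{\kappa\sigma\omega}{\mu-\tau_0^2-\kappa\omega^2},\qquad \frac{\kappa\omega}{3d}\le u\le\frac{\kappa\omega}d .
\]
In particular $\omega u\le d/4$. Set $\gamma=1+\omega u/\sigma\le5/4$ and
\[
Y_K=\sigma x+\epsilon_K,\qquad Y_{K+1}=\tau_0X_s+\epsilon_{K+1},\qquad
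g_\pm=\gamma x-\omega u\,\epsilon_K\pm\omega\,\epsilon_{K+1}.
\]
Then $\Var(g_\pm)\le3$ and $\Var(g_+-g_-)=4\omega^2$. Also $\E(g_\pm Y_K)=\sigma$ and $\E(g_\pm Y_{K+1})=\pm\omega$. The last two columns of $\Gamma$ are therefore
\[
\sigma(v+\theta)\qquad\text{and}\qquad\tau_0\mathbf e_s\pm\omega\theta .
\]
Their Gram matrix is $G_\pm$, so (C3) holds.

The $K$th column of $U$ is proportional to the combination of these two columns with weights $(1,\pm u)$. Since $\Sigma v=v+\gamma\theta$ and $\Sigma\mathbf e_s=\mathbf e_s$, this combination is
\[
\sigma v\pm u\tau_0\mathbf e_s+(\sigma+\omega u)\theta=\Sigma(\sigma v\pm u\tau_0\mathbf e_s).
\]
Thus $V_K^*$ is proportional to $\sigma v\pm u\tau_0\mathbf e_s$. The matrix $V^*$ has $s$ nonzero entries, and all these laws are in $\cP$.

Put $y=u\tau_0/\sigma$. Then $y\asymp\tau\nu/\delta$, and $y\le1$ for small $c_3$ because $\nu\le2\tau\lesssim d$. The two projections $\Pi_{V^*}$ are at distance $2\sqrt2\,y/(1+y^2)\gtrsim\tau\rho(\tau)/\delta$. This completes the proof. \qed

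\subsection{Proofs of the corollaries}

For Corollary \ref{band}, taking $b=1$ in the definition of the bandable class gives $\|\Sigma\|_1\le M:=3/\epsilon_0+C_0$. For $m=n\wedge p$ and all $t$, we have $\rho_m(t)\le n^{-1/2}+b_m\le(1+M)\ve$. Theorem \ref{upper} applies with $c_*=1+M$. Since $\tau\lesssim d\le1$, both rates are of order $1\wedge\ve/d$. The lower bound is Step 1 of Section S3, where $\Sigma=I$. The same argument applies to any fixed $M$.

For Corollary \ref{general}(i), we have $b_m=1$ for $m<p$. Hence
\[
\rho(t)=\min\{\sqrt p/n,\ n^{-1/2}+(1\wedge t)\}.
\]
For (ii), $\rho(t)\le2$, so a minimizer in \eqref{rho} has $m\le4n^2<p$. In that range $\log(ep/m)\asymp\log p$, and therefore $\rho(t)\asymp n^{-1/2}+\min(b,t\sqrt b)$. In both parts, the contribution of $n^{-1/2}$ to either rate is absorbed by $\ve/\sqrt\delta$. \qed

\end{document}
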